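# Tolerating Sybils To Resist Collusion: Tight Equilibrium Reward Bounds For Query Incentive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a query incentive network, no reward mechanism based on depth and path length can pay everyone on the winning path while being Sybil-proof and collusion-proof. Zhang and Tang (2023) responded with a mechanism under which a bounded number of fake identities is profitable. We determine how far such tolerance can go. We fix the winning path and a unit budget, and study pure equilibria of the complete-information game in which the $n$ agents on the path choose how many identities to use.

Under their mechanism, every equilibrium pays some agent at most $2^{1-n}$, and any two adjacent agents gain by colluding. For every $g(n)=o(1/n^2)$, we construct a mechanism with an equilibrium that resists every coalition except the whole path and pays each agent at least $g(n)$ for large $n$. No mechanism can raise this guarantee to $\Omega(1/n^2)$, and resisting the whole path forces zero rewards. If only connected coalitions of bounded size must be resisted, the threshold is $1/n$. When the reported path has length $O(n^\kappa)$ with $\kappa>1$, the optimal decay exponent is $1+\sqrt\kappa/(\kappa-1)$ for these coalitions, and $2+1/(\kappa-1)$ for coalitions of at most $3n/4$ agents.

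## 1 Introduction

"If you can't beat them, join them," runs a familiar saying. A task owner who sends a question through a social network may have to take this advice. She rewards the chain of referrals that leads to the answer, but she sees accounts rather than people.

This exposes her to two manipulations. In a Sybil attack, one agent poses as several. In collusion, several agents coordinate, for instance by posing as one. A mechanism that pays everyone cannot make both unprofitable, even for groups of three. Sybil-proofness alone forces some reward on a path of $n$ agents down to a $2^{1-n}$ fraction of the budget.

The Generalized Contribution Reward Mechanism (GCRM) of Zhang and Tang (2023) accepts some Sybil attacks. Each agent has a finite optimal number of fake identities, which the owner can predict. Its resistance to collusion, however, is measured on the honest path. Once agents create their optimal identities, every adjacent pair gains by colluding, and the bound $2^{1-n}$ returns (Lemma 6). We therefore ask what the best mechanism can offer when it is evaluated *after* the fake identities have been created.

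We keep the same class of mechanisms. The winning path is fixed, its agents know their number $n$ and their positions, and they play a pure equilibrium in numbers of identities. The owner knows no bound on $n$. A *guarantee* is a lower bound on every agent's reward for all large $n$. Fake identities delay the answer, so we also consider a limit on the reported length.

| Coalitions resisted, besides single agents | Attainable guarantees, any length | Optimal exponent $c$ in $n^{-c-o(1)}$, length $O(n^\kappa)$, $\kappa>1$ |
|---|---|---|
| None, or connected ones of bounded size | every $o(1/n)$, no $\Omega(1/n)$ | $1+\sqrt\kappa/(\kappa-1)$ |
| All, or all connected, of size at most $3n/4$ | every $o(1/n^2)$, no $\Omega(1/n^2)$ | $2+1/(\kappa-1)$ |
| All pairs, or all except the whole path | every $o(1/n^2)$, no $\Omega(1/n^2)$ | not determined here |
| The whole path | none positive | none |

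Thus the known impossibility survives only for the coalition of all agents on the path. Our constructions show that good equilibria exist, and do not make them unique. Guarantees close to the thresholds in the middle column need very long reported paths.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 proves the impossibility results. Sections 5 and 6 present two mechanisms that match them. Section 7 makes the comparison with GCRM, and Section 8 concludes.

## 2 Literature Review

Three lines of work are relevant: query incentive networks, the conflict between Sybil-proofness and collusion-proofness, and equilibria with fake identities.

Kleinberg and Raghavan (2005) introduced query incentive networks. Chen et al. (2013) made honesty an equilibrium in expectation on random trees, where a fake identity lowers the chance of winning. Babaioff et al. (2012) used competition in a similar spirit for Bitcoin. Their almost-uniform schemes pay a fixed amount per relaying identity up to a maximum length. We use neither a prior nor competition.

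Nath et al. (2012) proved that positive rewards, Sybil-proofness and collusion-proofness are incompatible, and gave collusion-proof mechanisms with small Sybil gain. Zhang, Zhang, and Zhao (2020) showed that Sybil-proofness with positive rewards permits resistance to merging by two agents but not by three. Zhang and Tang (2023) relaxed both properties according to the size of the attack. All three papers measure deviations from the honest path.

The closest work on equilibria is by Mazorra and Della Penna (2023), who share a prize among symmetric players with no network. They show that Sybil-proof sharing pays each player at most $2^{1-n}$. They also show that pro-rata games with real-valued stakes do better in equilibrium when the players know $n$, so the observation that equilibria can beat Sybil-proofness is theirs. One of their examples pays a fixed price up to a single threshold, much like the demand game of Nash (1953). Our first mechanism stacks infinitely many such thresholds. To our knowledge, its resistance to coalitions, our second mechanism, and the matching bounds over all position-dependent mechanisms are new.

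## 3 Preliminaries and Model

A task owner (she) receives an answer along a path of $n$ real agents. They are numbered $1,\dots,n$ from her end, and agent $n$ is the solver. Identities are free. As in the Sybil and collusion inequalities of Zhang and Tang (2023), a manipulation changes the reported path but not which real path wins. This is the case, for example, when only one agent can solve the task.

**Definition 1.** A *reward mechanism* pays $x(i,N)\ge0$ to the $i$-th identity on a reported path of length $N$, where $\sum_{i=1}^N x(i,N)\le1$ for every $N$. We write
$$X_N(p,q]=\sum_{p<i\le q}x(i,N).$$

**Definition 2.** A *profile* is a vector $(k_1,\dots,k_n)$ of positive integers, where agent $j$ uses $k_j$ consecutive identities. Its *length* is $N=\sum_jk_j$. The *coordinates* of agent $j$ are
$$(a_j,b_j)=\Big(\sum_{l<j}k_l,\ \sum_{l>j}k_l\Big).$$
His *block* is $(a_j,N-b_j]$, and his reward is $X_N(a_j,N-b_j]$.

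We compare coordinates componentwise.

### 3.1 Properties

Budget balance is part of Definition 1. A mechanism has *profitable opportunity* (PO) if $x(i,N)>0$ always. It is *$\rho$-split* if $x(i,N)\ge\rho\,x(i+1,N)$. It is *monotone* if $x(i,N+1)\le x(i,N)$. Monotonicity is the condition used in earlier work to show that agents with one identity each do not gain by withholding an answer or an invitation.

A *coalition* is a nonempty set of agents on the path. It is *connected* if its members are consecutive.

**Definition 3.** A profile *resists* a coalition if the members cannot strictly increase their total reward by changing their own numbers of identities. Members may drop to zero identities, provided each maximal run of consecutive members keeps at least one.

This is the test used in strong equilibrium (Aumann 1959), with side payments. It covers splitting, merging and combinations of the two.

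**Definition 4.** A *plan* specifies a profile for each $n\ge1$, called *path $n$*. Its length is $N_n\ge n$, and the smallest reward of its agents is $m_n$. A plan resists a class of coalitions if each of its profiles does. It is an *equilibrium* if it resists all single agents.

The honest plan, with every $k_j=1$, is an equilibrium exactly when the mechanism is Sybil-proof. Repeated splitting then gives $1\ge\sum_i\binom{n-1}{i-1}x(i,n)$, as in Zhang, Zhang, and Zhao (2020, Proposition 1). Hence $m_n\le2^{1-n}$ for that plan.

Consider a connected coalition with $a$ identities above it and $b$ below it. It can produce any length $N'>a+b$. If it is resisted, its total reward $r$ therefore satisfies
$$r\ge X_{N'}(a,N'-b]\qquad\text{for all }N'>a+b.\tag{1}$$

## 4 Impossibility Theorems

The results of this section hold for every mechanism in Definition 1. Their statements are unchanged if we reverse all profiles and replace $x(i,N)$ by $x(N+1-i,N)$. This is the symmetry used in the proofs.

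### 4.1 The Whole Path

We first extend the known impossibility from the honest plan to all plans.

**Theorem 1.** *If an equilibrium resists the coalition of all agents on the path, then agents $2,\dots,n-1$ receive zero for every $n\ge3$.*

*Proof.* Let $N=N_n$ and $N'=N_{2N}\ge2N$. The agents of path $2N$ can jointly report length $N$, so $X_{N'}(0,N']\ge X_N(0,N]$.

On path $n$, the first agent has coordinates $(0,b)$ and the solver has coordinates $(a,0)$, with $a,b<N$. Thus $a\le N'-b$. By (1), their two rewards sum to at least
$$X_{N'}(0,N'-b]+X_{N'}(a,N']\ \ge\ X_{N'}(0,N']\ \ge\ X_N(0,N].$$
Nothing is left for the others. ∎

### 4.2 Single Agents

An agent on one path can claim the rewards meant for many agents on another.

**Lemma 1.** *In an equilibrium, fix an agent with coordinates $(a,b)$ and any path $n'$. His reward is at least the total reward of the agents on path $n'$ whose coordinates are at least $(a,b)$.*

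*Proof.* If there are such agents, then $N_{n'}>a+b$ and their blocks lie in $(a,N_{n'}-b]$. Apply (1). ∎

Call agent $j$ of path $n$ *inner* if $j-1\ge n/4$ and $n-j\ge n/4$. Both his coordinates are then at least $n/4$. Let $T_n$ be the total reward of the inner agents. For $n\ge8$ there are at least $n/4$ of them, so
$$m_n\le4T_n/n.\tag{2}$$

**Lemma 2.** *In every equilibrium, $T_n\to0$. If $N_n=O(n^\kappa)$ with $\kappa>1$, then $T_n\le n^{-1/(\kappa-1)+o(1)}$.*

*Proof.* Suppose $N_l\le n/4$. Applying Lemma 1 to the worst-paid agent of path $l$ gives $T_n\le m_l\le1/l$. Since $l$ is arbitrary, $T_n\to0$.

If $N_n\le Cn^\kappa$ for all $n$, take $l=\lfloor(n/(4C))^{1/\kappa}\rfloor$. By (2), $T_n\le4T_l/l$ for large $n$. Hence
$$\tau=\liminf_{n}\frac{\log(1/T_n)}{\log n}\in[0,\infty]$$
satisfies $\tau\ge(\tau+1)/\kappa$. This gives $\tau\ge1/(\kappa-1)$. ∎

Lemma 2 compares paths with about $l$ and $l^\kappa$ agents. The next lemma forces a comparison between paths of much closer sizes. Its proof is an instance of the classical odd-cycle obstruction for comparability graphs (Gilmore and Hoffman 1964).

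**Lemma 3.** *Let $d\ge1$ and $J=d(d+1)+2d$. Let $p_0,\dots,p_J\in\mathbb R^2$ satisfy $p_s\le p_t$ whenever $t-s\ge2d$. Then $p_s\le p_t$ for some $s\ne t$ with $|s-t|\le d+1$.*

*Proof.* Suppose not. Call $s\to t$ a step if $t-s\in\{d,d+1\}$. The two points of a step are incomparable, so exactly one coordinate strictly decreases. Two consecutive steps span at least $2d$ indices, so they cannot decrease the same coordinate. The decreasing coordinate therefore alternates along every walk.

Consider two walks that start with $0\to d$ and end with $J-d\to J$. In between, one takes $d+1$ steps of size $d$, and the other takes $d$ steps of size $d+1$. They have the same first and last steps, but their numbers of steps differ by one. This contradicts alternation. ∎

**Theorem 2.** *Every equilibrium has $n\,m_n\to0$. If $N_n=O(n^\kappa)$ with $\kappa>1$, then for every $\varepsilon>0$ there are infinitely many $n$ with*
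$$m_n\le n^{-1-\sqrt\kappa/(\kappa-1)+\varepsilon}.$$

*Proof.* The first claim follows from (2) and Lemma 2.

For the second, fix $d$, take $J$ as in Lemma 3, and put $\theta=\kappa^{1/(2d-1)}$. Let $n_t=\lceil z^{\theta^t}\rceil$ for $0\le t\le J$. Since $\theta^{2d}>\kappa$, for large $z$ we have $N_{n_s}\le n_t/4$ whenever $t-s\ge2d$.

Choose an inner agent of each path $n_t$ uniformly and independently, and let $p_t$ be his coordinates. Every outcome satisfies the hypothesis of Lemma 3. Hence some fixed pair $s\ne t$ with $|s-t|\le d+1$ has
$$\Pr[p_s\le p_t]\ge\delta:=(J+1)^{-2}.$$
Apply Lemma 1 to the agent chosen on path $n_s$, and take expectations:
$$\frac{4T_{n_s}}{n_s}\ \ge\ \delta\cdot\frac{n_t}{4}\cdot m_{n_t}.$$
As $z\to\infty$, Lemma 2 bounds the left side by $n_s^{-\kappa/(\kappa-1)+o(1)}$. Also $n_s\ge n_t^{\theta^{-(d+1)}-o(1)}$. Therefore
$$m_{n_t}\le n_t^{-1-\theta^{-(d+1)}\kappa/(\kappa-1)+o(1)}.$$
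Finally, $\theta^{d+1}\to\sqrt\kappa$ as $d\to\infty$. Choose $d$ large in terms of $\varepsilon$, and then let $z\to\infty$. ∎

### 4.3 Large Connected Coalitions

A large coalition can also shorten the path a great deal. This forces long paths to repeat payments made on short ones.

**Theorem 3.** *If an equilibrium resists all connected coalitions of at most $3n/4$ agents, then $\liminf n^2m_n=0$. If also $N_n=O(n^\kappa)$ with $\kappa>1$, then for every $\varepsilon>0$ there are infinitely many $n$ with*
$$m_n\le n^{-2-1/(\kappa-1)+\varepsilon}.$$

*Proof.* By Lemma 2, it suffices to find infinitely many powers $n$ of $4$ with
$$m_n\le64\,T_{n/4}/n^2.\tag{3}$$

(**Choice of paths**) For $t\ge1$, put $n_t=4^t$ and $L_t=N_{n_t}$. Since $L_t\ge4^t$, there are infinitely many $u$ with $L_u\ge2L$, where $L=\max_{t<u}L_t$. Fix a large such $u$. By symmetry, assume that the first half of the agents on path $n_u$ hold at most $L_u/2$ identities. Let $P$ be the number held by the first quarter, and set
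$$Z=X_{L_u}(P,L_u-L].$$
Note that $L_u-L\ge L_u/2\ge L$.

Let $v<u$ be the largest index for which agent $n_v/2$ of path $n_v$ has first coordinate at most $P$. Since $P\ge n_u/4$, every fixed index has this property once $u$ is large. Thus $v$ exists and tends to infinity with $u$. Put $n=n_{v+1}$.

(**Upper bound on $Z$**) Agents $n_v/4+1,\dots,n_v/2$ of path $n_v$ are inner and have coordinates at most $(P,L)$. By (1), each receives at least $Z$. Hence
$$Z\le4T_{n_v}/n_v=16\,T_{n/4}/n.$$

(**Lower bound on $Z$**) If $v+1=u$, the blocks of agents $n/4+1,\dots,n/2$ of path $n$ lie in $(P,L_u/2]$. So $Z\ge n\,m_n/4$.

Otherwise, let $t=v+1<u$, and let $A$ be the first coordinate of the solver on path $n$. By maximality of $v$, the blocks of agents $n/2,\dots,n-1$ of that path lie in $(P,A]$. In particular, $P<A<L_t\le L$. Apply (1) to the last $3n_u/4$ agents of path $n_u$, and to the solver of path $n$:
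$$X_{L_u}(P,L_u]\ge X_{L_t}(P,L_t],\qquad X_{L_t}(A,L_t]\ge X_{L_u}(A,L_u].$$
Adding and cancelling gives $X_{L_u}(P,A]\ge X_{L_t}(P,A]\ge n\,m_n/2$. Since $A\le L_u-L$, we again have $Z\ge n\,m_n/4$.

The two bounds on $Z$ give (3). ∎

### 4.4 Pairs

Two colluders already force the threshold $1/n^2$ if they need not be adjacent. They can slide everyone between them along the path.

**Lemma 4.** *Suppose an equilibrium resists all pairs. If $n\ge6$ and $N_n\ge8N_l$, then*
$$m_l\ge\tfrac14\min\{n,\ N_n/N_l\}\,m_n.$$

*Proof.* Write $L=N_l$ and $N=N_n$. By (1), $m_l\ge X_N(L,N-L]$. Consider the blocks of path $n$ that meet $(2L,N-2L]$.

If each has at most $L$ identities, then all of them lie in $(L,N-L]$. There are at least $(N-4L)/L\ge N/(2L)$ of them, and the claim follows.

Otherwise, one of them belongs to an agent $w$ with $k_w>L$. By symmetry, assume $w-1\ge(n-1)/2$. Let agent $1$ add $L$ identities while agent $w$ removes $L$. The total payment and the rewards of agents after $w$ are unchanged. The pair does not gain, so the total reward of agents $2,\dots,w-1$ does not fall. Their new blocks fill $(k_1+L,a_w+L]$, which lies in $(L,N-L]$ because $a_w<N-2L$. Hence
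$$X_N(L,N-L]\ge(w-2)\,m_n\ge n\,m_n/4.\qquad∎$$

**Theorem 4.** *If an equilibrium resists all pairs, then $\liminf n^2m_n=0$.*

*Proof.* Suppose $m_n\ge c/n^2$ for some $c>0$ and all large $n$. We show that the reported paths are then too short for Theorem 2 to allow this.

If $n$ is large and $N_n\ge nN_{n-1}$, Lemma 4 gives $m_{n-1}\ge c/(4n)$. By Theorem 2 this happens only finitely often. So $N_n<nN_{n-1}$ for all large $n$.

Put $\Lambda=4^5$ and choose $n_0$ large. Let $n_{s+1}$ be the least $n>n_s$ with $N_n\ge\Lambda N_{n_s}$. The ratio $q_s=N_{n_{s+1}}/N_{n_s}$ satisfies $\Lambda\le q_s\le\Lambda n_{s+1}$. Thus $q_s/4\ge q_s^{4/5}$. Since $n_0$ is large, also $n_{s+1}/4\ge q_s^{4/5}$. Lemma 4 now gives $m_{n_s}\ge q_s^{4/5}m_{n_{s+1}}$. Multiplying these inequalities,
$$(N_{n_s}/N_{n_0})^{4/5}\le m_{n_0}/m_{n_s}\le n_s^2/c.$$
For $n_s\le n<n_{s+1}$ we have $N_n<\Lambda N_{n_s}$. Therefore $N_n=O(n^{5/2})$. But $1+\sqrt\kappa/(\kappa-1)>2$ at $\kappa=5/2$, so Theorem 2 contradicts $m_n\ge c/n^2$. ∎

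## 5 Staircase Mechanism

Our first mechanism pays the same price to every identity, and lowers the price at certain lengths. The agents fill the path up to one of these lengths. Going further triggers a price cut, while the fake identities of outsiders keep a coalition from returning to a higher price.

**Mechanism 1 (Staircase).** Choose integers $0=n_0<n_1<\cdots$ and $0=L_0<L_1<\cdots$ with $L_s\ge n_s$. Put $B_1=1$ and $B_{s+1}=B_s/(2n_s)$. Pay
$$x(i,N)=B_s/L_s\qquad\text{when }L_{s-1}<N\le L_s.$$
For $n_{s-1}<n\le n_s$, the plan divides $L_s$ identities as evenly as possible, with $k_j=\lceil(L_s-j+1)/n\rceil$.

The total payment is at most $B_s\le1$, and the price is positive and decreasing in $s$. So the mechanism is PO, monotone, and $\rho$-split for every $\rho\le1$.

**Lemma 5.** *Let $n_{s-1}<n\le n_s$. Every agent holds at least $L_s/(2n)$ identities and receives at least $B_s/(2n)$. The profile resists every coalition whose outsiders hold at least $L_{s-1}$ identities in total.*

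*Proof.* We have $k_j\ge\lfloor L_s/n\rfloor\ge L_s/(2n)$, which gives the first statement.

After a deviation by such a coalition, the length exceeds $L_{s-1}$. If it is at most $L_s$, the price is unchanged and the coalition holds no more identities than before. If it exceeds $L_s$, the total payment is at most $B_{s+1}\le B_s/(2n)$. Each member already received that much. ∎

For $s=1$, the lemma covers all coalitions.

The planned reward of agent $j$ is also nonincreasing in $n$. Within one price level $k_j$ is nonincreasing, and later levels pay at most $B_{s+1}$ in total. Hence no agent gains under the plan by withholding an answer or an invitation so that a longer real path wins.

**Theorem 5.** *The parameters of the Staircase Mechanism can be chosen to give either of the following.*

*(a) For any given $g(n)=o(1/n^2)$, an equilibrium that resists every coalition except the whole path and has $m_n\ge g(n)$ for all large $n$.*

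*(b) For any given $\kappa>1$, an equilibrium that resists every coalition of at most $3n/4$ agents and has $N_n=O(n^\kappa)$ and $m_n\ge n^{-2-1/(\kappa-1)-o(1)}$.*

*Proof.* (**a**) Take $L_1=n_1$ and $L_s=2n_sL_{s-1}$ for $s\ge2$. Every agent holds at least $L_{s-1}$ identities, so Lemma 5 applies whenever there is an outsider.

The number $B_s$ depends only on $n_1,\dots,n_{s-1}$. Choose $n_s>n_{s-1}$ so large that $n^2g(n)\le B_s/4$ for all $n>n_s$. For $n_s<n\le n_{s+1}$,
$$m_n\ge\frac{B_{s+1}}{2n}=\frac{B_s}{4n_sn}\ge\frac{B_s}{4n^2}\ge g(n).$$

(**b**) Take $L_s=n_s=\lceil z^{\kappa^s}\rceil$ for $s\ge1$, with $z$ so large that $n_s\ge8n_{s-1}$. Any $n/4$ or more outsiders hold at least $L_s/8\ge L_{s-1}$ identities, so Lemma 5 applies.

Let $n_s<n\le n_{s+1}$ with $s\ge1$. Then $N_n=n_{s+1}\le2n^\kappa$, and
$$1/B_{s+1}\le4^sz^{\kappa+\dots+\kappa^s}\le4^sn^{\kappa/(\kappa-1)}.$$
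Since $s=O(\log\log n)$ and $m_n\ge B_{s+1}/(2n)$, the claim follows. ∎

By Theorems 3 and 4, part (a) cannot be improved to $\Omega(1/n^2)$. By Theorem 1, it cannot include the whole path. By Theorem 3, the exponent in part (b) is optimal.

## 6 Zigzag Mechanism

The Staircase Mechanism divides its budget by about $n$ at each price cut, since a single agent could otherwise seize the next budget. Our second mechanism places successive budgets at opposite ends of the path. Only the agent at one end can reach the next budget, so only he must be compensated. The large cut is then needed once every two levels.

Fix a coalition size $K\ge1$, and put $D=4(K+2)$ and $n_0=D$. Choose integers $n_s$ and positive reals $B_s$ such that, for all $s\ge1$,
$$n_s\ge Dn_{s-1},\qquad B_1\le\frac1{12n_0},\qquad B_{s+1}\le\frac{B_s}{D},\qquad B_{s+2}\le\frac{B_s}{4n_s}.\tag{4}$$
Set $L_0=n_0$ and $L_s=n_s+(K+1)n_{s+1}$. These lengths increase, and $L_{s-1}\le n_{s+1}$.

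For odd $s$, the *near end* of layer $s$ is the owner's end of the path. For even $s$, it is the solver's end. The other end is the *far end*.

**Mechanism 2 (Zigzag).** The reward is a sum over layers $s\ge0$. Layer $s$ pays nothing if $N>L_s$. Otherwise, layer $0$ pays $1/(2n_0)$ to every identity, and layer $s\ge1$ pays:

- a *pool* payment of $B_s/n_s$ to each of the $\min\{n_s,N\}$ identities closest to its near end;
- a *base* payment of $B_s/(n_{s-1}n_{s+1})$ to every identity;
- a *bonus* of $B_{s+1}$ to the identity at its far end.

For $n\le n_0$, the plan divides $L_0$ identities as evenly as possible. For $n_{s-1}<n\le n_s$, the $K+1$ agents closest to the far end of layer $s$ are *wide* and hold $n_{s+1}$ identities each. The other agents divide $n_s$ identities as evenly as possible, so the length is $L_s$.

The base payments of layer $s$ total at most $(K+2)B_s/n_{s-1}\le B_s$. Hence the layers $s\ge1$ together pay at most
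$$3\sum_{s\ge1}B_s\le6B_1\le1/(2n_0).\tag{5}$$
Layer $0$ pays at most $1/2$, so the budget is respected. The base payments give PO. For fixed $i$, every component is nonincreasing in $N\ge i$, so the mechanism is monotone. Unlike in Section 5, we do not claim $\rho$-split, or that planned rewards are nonincreasing in $n$.

**Theorem 6.** *For each fixed $K$, the Zigzag plan is an equilibrium that resists all connected coalitions of at most $K$ agents. Its parameters can be chosen to give either of the following.*

*(a) For any given $g(n)=o(1/n)$, the bound $m_n\ge g(n)$ for all large $n$.*

*(b) For any given $\kappa>1$, the bounds $N_n=O(n^\kappa)$ and $m_n\ge n^{-1-\sqrt\kappa/(\kappa-1)-o(1)}$.*

*Proof.* (**Rewards**) Let $n_{s-1}<n\le n_s$. A wide agent receives $B_s/n_{s-1}$ from the base of layer $s$. Every other agent receives at least $\lfloor n_s/n\rfloor B_s/n_s$ from its pool. So the pool and base of layer $s$ pay each agent at least
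$$\max\{B_s/(2n),\ B_s/n_s\}.\tag{6}$$

(**Resistance**) A connected coalition cannot change the numbers of identities above and below it. It only chooses the length $N$. As long as $N\le L_t$, its pool and base income from layer $t$ is nondecreasing in $N$, and its bonus income from that layer is constant. Its income from layer $0$ is likewise nondecreasing for $N\le L_0$.

For $n\le n_0$, shortening the path therefore does not help. Lengthening it yields at most $1/(2n_0)$ by (5), which each member already receives.

Now let $n_{s-1}<n\le n_s$. A coalition of at most $K$ agents omits some wide agent. Any deviation thus has $N>n_{s+1}\ge L_{s-1}$, and the layers below $s$ still pay nothing. Hence no length $N\le L_s$ helps.

If $N>L_s$, the coalition loses all its income from layer $s$. Its bonus income from later layers cannot rise. There are two remaining sources of gain.

1. The pools of layers $t\ge s+2$ and the bases of layers $t\ge s+1$. By (4), these total at most
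$$2B_{s+2}+\frac{2(K+2)B_{s+1}}{n_s}\le\frac{B_s}{n_s}.$$
By (6), the lost pool and base income is at least this large.

2. The pool of layer $s+1$, worth at most $B_{s+1}$. It goes to the $n_{s+1}$ identities closest to the far end of layer $s$. If the wide agent at that end is an outsider, he holds all of them. If he is a member, the coalition has also lost the bonus $B_{s+1}$ of layer $s$.

The losses cover the gains, so the coalition is resisted.

(**a**) Put $B_1=1/(12n_0)$ and $B_2=B_1/D$. For $s\ge2$, put
$$B_{s+1}=\min\{B_s/D,\ B_{s-1}/(4n_{s-1})\}.$$
Then $B_{s+1}$ is determined before $n_s$ is chosen. Choose $n_s\ge Dn_{s-1}$ so large that $n\,g(n)\le B_{s+1}/2$ for all $n>n_s$. Conditions (4) hold, and (6) gives $m_n\ge g(n)$ for all $n>n_1$.

(**b**) For $s\ge1$, put
$$z_s=z^{\kappa^{s/2}},\qquad n_s=\lceil z_s\rceil,\qquad B_s=D^{-s}z_s^{-1/(\kappa-1)}/n_0.$$
The first condition in (4) holds for large $z$. The next two hold because $D\ge12$ and $z_s\ge1$ is increasing. The last holds because $B_{s+2}/B_s=1/(D^2z_s)\le1/(4n_s)$.

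Let $n_{s-1}<n\le n_s$ with $s\ge2$. Then $z_s\le n^{\sqrt\kappa}$, $z_{s+1}\le n^\kappa$ and $s=O(\log\log n)$. Hence $N_n\le(K+2)n_{s+1}=O(n^\kappa)$, and
$$m_n\ge B_s/(2n)\ge n^{-1-\sqrt\kappa/(\kappa-1)-o(1)}.\qquad∎$$

By Theorem 2, both parts are optimal, even among equilibria that are only required to resist single agents.

## 7 Comparison with GCRM

With a unit budget, GCRM pays $x(i,N)=u^iv^{N-i}$, where $u=1/(1+\alpha)$, $v=\alpha$ and $0<\alpha<1$.

**Lemma 6.** *In every equilibrium of GCRM, $m_n\le2^{1-n}$, and every two adjacent agents can strictly gain by a joint deviation.*

*Proof.* Let $H_k=\sum_{t=0}^{k-1}u^tv^{k-1-t}$. A block of $k$ identities, with $a$ above it and $b$ below it, earns $u^{a+1}v^bH_k$. So in an equilibrium every $k_j$ maximizes $H$.

The identity $H_k^2-H_{k-1}H_{k+1}=(uv)^{k-1}$ shows that $H$ is strictly log-concave. If $k$ is its least maximizer, every maximizer is therefore $k$ or $k+1$. Also $k\ge2$, because $H_2=u+v>1=H_1$. Two adjacent agents hold at least $2k\ge k+2$ identities, so they gain by reducing their total to $k$.

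Next, $(u^k+v^k)H_k=H_{2k}<H_k$, so $\min\{u,v\}^k<1/2$. Induction on $H_{l+1}=uH_l+v^l$ gives $uH_l\le1$ for all $l$. The solver thus earns at most $u^{k(n-1)}$, and the first agent at most $v^{k(n-1)}$. One of these is at most $2^{1-n}$. ∎

For a numerical comparison, take the Staircase Mechanism with $n_s=2^{2^s}$ and the lengths from the proof of Theorem 5(a). Its plan resists every coalition except the whole path. Lemmas 5 and 6 give the following values.

| $n$ | GCRM: $m_n$ at most | Staircase: $m_n$ at least | Staircase length |
|---|---|---|---|
| 10 | $2.0\times10^{-3}$ | $6.2\times10^{-3}$ | 128 |
| 20 | $2.0\times10^{-6}$ | $9.7\times10^{-5}$ | 65,536 |
| 50 | $1.8\times10^{-15}$ | $3.9\times10^{-5}$ | 65,536 |
| 100 | $1.6\times10^{-30}$ | $1.9\times10^{-5}$ | 65,536 |

## 8 Conclusion

On a fixed winning path with complete information, fake identities can protect a mechanism against collusion. There are equilibria that pay every agent an inverse-polynomial reward and resist every coalition except the whole path. The threshold for this guarantee is $1/n^2$, and it rises to $1/n$ for connected coalitions of bounded size. The cost is a longer reported path, and Theorems 2, 3, 5 and 6 give the exact exponents of that trade-off for two classes of coalitions.

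Several questions remain open. We have not determined the exponent under a length limit for pairs, or for all coalitions except the whole path. We also do not know the threshold for connected coalitions whose size grows sublinearly. Finally, it would be useful to learn how much of the improvement survives when agents do not know $n$, or when several solvers compete.
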